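# BACKTRACKING ON THE PRECONDITIONED RESIDUAL: HOW FAST MAY SECANT PRECONDITIONERS CHANGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez (*Journal of Computational and Applied Mathematics*, 60, pp. 115-125, 1995) proved local superlinear convergence of an inexact Newton method that monitors the preconditioned residual, and left its globalization open. We study backtracking on that residual, for systems whose Jacobian has a uniformly bounded inverse. As in his theory, the preconditioners are bounded with bounded inverses, satisfy the secant equation, and have increments tending to zero. Let $\Delta_k$ be their relative change, which is $\log \operatorname{cond}(B_{k+1}^{-1}B_k)$ for rank-one updates. If the Jacobian is uniformly continuous, the method converges whenever $\liminf (\Delta_0+\cdots+\Delta_{k-1})/\log k\le 2$. In three or more variables, every nonincreasing bound on $\Delta_k$ that tends to zero and violates this condition allows divergence. Without uniform continuity, the exact condition on the bound is summability. The divergent examples are gradients of smooth strongly convex functions. They use exact Newton directions and any of the four updates proposed by Martínez, without restarts. Below the threshold we find the optimal exponent in the iteration count.

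**Key words:** Nonlinear systems, inexact Newton method, secant preconditioners, global convergence, lower bounds.

**AMS:** 65H10

## 1. Introduction.

Inexact Newton methods solve a system
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J$, by applying an iterative linear solver to the Newton equation. Following Dembo, Eisenstat and Steihaug [1982], the solver is stopped when
$$\|J(x_k)s_k+F(x_k)\|\le\theta_k\|F(x_k)\|, \tag{1.2}$$
with $\theta_k\le\theta<1$. Norms are Euclidean throughout. Eisenstat and Walker [1994] obtained global convergence by backtracking along $s_k$ until $\|F\|$ decreases sufficiently.

Martínez [1993] generated preconditioners $B_k$ by secant updates, and tried the increment $d_k=-B_k^{-1}F(x_k)$ before calling the solver. In Martínez [1995], the criterion (1.2) is replaced by
$$\|B_k^{-1}[J(x_k)s_k+F(x_k)]\|\le\theta_k\|B_k^{-1}F(x_k)\|. \tag{1.3}$$
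Moreover, $d_k$ may be multiplied by a damping parameter $\lambda_k^1$ or $\lambda_k^2$. These minimize the left-hand sides of (1.2) and (1.3), respectively, over the multiples of $d_k$. Theorem 2.5 of that paper gives local superlinear convergence, with eventual acceptance of the trial increment, if $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded and
$$B_{k+1}(x_{k+1}-x_k)=F(x_{k+1})-F(x_k),\qquad \|B_{k+1}-B_k\|\to0. \tag{1.4}$$
Its closing remarks leave open whether the Eisenstat-Walker procedure can be adapted to (1.3) or to $\lambda_k^2$.

An increment satisfying (1.3) need not be a descent direction for $\|F\|$, but it is always one for $\|B_k^{-1}F\|$. The direct adaptation, which we study here, backtracks on the latter function. The difficulty is that this function changes with $k$.

For $B_k=J(x_k)$ it is the natural level function of Deuflhard [1974], and Ascher and Osborne [1987] showed that the resulting iteration can cycle. Theirs is the closest earlier example that we know. In a cycle, however, the norm keeps changing by fixed amounts, which (1.4) excludes. Other step controls were proposed by Bock, Kostina and Schlöder [2000] and Potschka [2016], and the local theory of (1.3) was developed by Morini [1999]. A familiar way to control a changing norm is to require summable changes; see Combettes and Vũ [2013].

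In this paper we determine how much change can be allowed. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B_{k+1}^{-1}B_k$, and put
$$\Delta_k=\sum_{i=1}^n|\log\sigma_i|. \tag{1.5}$$
If the matrices and their inverses are bounded, then $\Delta_k=O(\|B_{k+1}-B_k\|)$. For a rank-one update with $n\ge2$, we have $\Delta_k=\log(\sigma_1/\sigma_n)$.

Let $n\ge3$, and let $\{\delta_k\}$ be a positive nonincreasing sequence tending to zero. Consider the runs in which $J(x)^{-1}$ is bounded on $\mathbb R^n$, the above hypotheses on $B_k$ hold, and $\Delta_k\le\delta_k$. We prove that:

(i) all these runs converge if and only if $\sum\delta_k<\infty$;

(ii) all those with uniformly continuous $J$ converge if and only if
$$\liminf_{k\to\infty}\frac{\delta_0+\cdots+\delta_{k-1}}{\log k}\le2. \tag{1.6}$$

Thus, for uniformly continuous $J$, changes of size $2/k$ are safe and changes of size $2.01/k$ are not. In particular, the hypotheses of the local theory do not give global convergence, even if the changes are square summable.

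Section 2 defines the algorithm and contains the convergence results. Section 3 constructs the matching examples. Section 4 discusses their consequences and limitations.

## 2. Main Algorithm.

Fix $\theta\in(0,1)$, $\alpha\in(0,1-\theta)$ and a sequence $\theta_k\in(0,\theta]$ tending to zero. We write
$$F_k=F(x_k),\qquad H_k=B_k^{-1},\qquad \varphi_k=\|H_kF_k\|,$$
and consider only runs with $F_k\ne0$ for all $k$. An iteration consists of the following steps.

**Step 1.** Put $d_k=-H_kF_k$ and choose $\lambda_k\in\{1,\lambda_k^1,\lambda_k^2\}$. If
$$\|H_k[J(x_k)\lambda_kd_k+F_k]\|\le\theta\varphi_k, \tag{2.1}$$
put $s_k=\lambda_kd_k$ and go to Step 3.

**Step 2.** Find $s_k$ satisfying (1.3).

**Step 3.** Let $t_k$ be the first number $t$ in $1,\frac12,\frac14,\dots$ such that
$$\|H_kF(x_k+ts_k)\|\le(1-\alpha t)\varphi_k. \tag{2.2}$$

**Step 4.** Put $p_k=t_ks_k$, $x_{k+1}=x_k+p_k$ and $y_k=F_{k+1}-F_k$. Choose a nonsingular $B_{k+1}$.

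**Global assumptions.**

(G1) $F\in C^1(\mathbb R^n)$, and $J(x)$ is nonsingular with $\|J(x)^{-1}\|\le M$ for all $x$.

(G2) $\|B_k\|\le\beta$ and $\|H_k\|\le\beta$ for all $k$.

(G3) Both conditions in (1.4) hold.

By Hadamard's theorem (see Ortega and Rheinboldt [1970]), (G1) implies that $F$ is a diffeomorphism of $\mathbb R^n$ onto itself. So $F$ has a unique zero $x_*$, and
$$\|x-x_*\|\le M\|F(x)\|. \tag{2.3}$$

We define
$$D_k=\sum_{i<k}\Delta_i,\qquad T_k=\sum_{i<k}t_i,\qquad \psi_k=\varphi_k|\det B_k|^{1/2}.$$
Under (G2), the numbers $\psi_k$, $\varphi_k$ and $\|F_k\|$ are within constant factors of each other. The determinant in $\psi_k$ is the source of the constant 2 in (1.6).

**Lemma 2.1.** *Assume (G1) and (G2). Then $\|s_k\|\le2M\beta\varphi_k$. If $r>0$ is such that $\|J(x)-J(x_k)\|\le(1-\theta-\alpha)/(2M\beta^2)$ for $\|x-x_k\|\le r$, then Step 3 ends with*
$$t_k\ge\min\{1,\ r/(4M\beta\varphi_k)\}. \tag{2.4}$$
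*Moreover,*
$$\psi_{k+1}\le e^{\Delta_k/2-\alpha t_k}\,\psi_k. \tag{2.5}$$

**Proof.** In both Step 1 and Step 2 we have $\|H_k[J(x_k)s_k+F_k]\|\le\theta\varphi_k$. This gives the bound on $\|s_k\|$. If $t\le1$ and $2M\beta\varphi_kt\le r$, then
$$\|H_kF(x_k+ts_k)\|\le(1-t)\varphi_k+t\theta\varphi_k+t(1-\theta-\alpha)\varphi_k .$$
So (2.2) holds, and (2.4) follows.

Finally, $\varphi_{k+1}\le\sigma_1(1-\alpha t_k)\varphi_k$ and $|\det B_{k+1}|=|\det B_k|/(\sigma_1\cdots\sigma_n)$. Since
$$\log\frac{\sigma_1}{(\sigma_1\cdots\sigma_n)^{1/2}}=\frac12\log\sigma_1-\frac12\sum_{i\ge2}\log\sigma_i\le\frac{\Delta_k}{2},$$
we obtain (2.5). □

The first theorem shows that the method can fail only by escaping to infinity, and only if the linear solver is called infinitely often. The first part of its proof adapts the local argument of Martínez [1995].

**Theorem 2.2.** *Under (G1)-(G3) the following are equivalent:*

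*(a) $x_k\to x_*$;*

*(b) the test (2.1) is satisfied for all large $k$;*

*(c) $\{x_k\}$ has a bounded subsequence.*

*When they hold, $t_k=1$ for all large $k$ and the convergence is Q-superlinear.*

**Proof.** Assume (a). By (1.4), $[B_k-J(x_k)]s_k=o(\|s_k\|)$. We claim that
$$J(x_k)d_k=-F_k+o(\varphi_k). \tag{2.6}$$
If $s_k$ comes from Step 1, it is a nonzero multiple of $d_k$, and (2.6) is immediate. If it comes from Step 2, then $J(x_k)s_k=-F_k+o(\varphi_k)$, because $\theta_k\to0$. Hence $B_ks_k=-F_k+o(\varphi_k)$ and $s_k=d_k+o(\varphi_k)$, which again gives (2.6).

By (2.6), $\lambda_k^1$ and $\lambda_k^2$ tend to 1, and (b) holds. It also follows that $F(x_k+s_k)=o(\|F_k\|)$. So $t_k=1$ eventually, and the convergence is Q-superlinear.

Assume (b). For large $k$, the secant equation gives
$$F_{k+1}=(1-t_k\lambda_k)F_k+(B_{k+1}-B_k)p_k .$$
The last term is $o(t_k\varphi_k)$, by Lemma 2.1. Multiplying by $H_k$ and using (2.2), we get $|1-t_k\lambda_k|\le1-\alpha t_k+o(t_k)$. Therefore
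$$\|F_{k+1}\|\le(1-\alpha t_k+o(t_k))\|F_k\|\le\|F_k\|$$
for large $k$. Now (c) follows from (2.3).

Assume (c). There is $\Psi$ such that $\psi_k\le\Psi$ infinitely often. By (2.3), all iterates with $\psi_k\le\Psi$ lie in one compact set. So (2.4) gives $\bar t>0$ such that $t_k\ge\bar t$ whenever $\psi_k\le\Psi$. Choose $k_0$ with $\psi_{k_0}\le\Psi$ and $\Delta_k\le\alpha\bar t$ for $k\ge k_0$. By (2.5) and induction, $\psi_{k+1}\le e^{-\alpha\bar t/2}\psi_k$ for $k\ge k_0$. This proves (a). □

Next we bound the number of iterations during which the residual can remain large.

**Theorem 2.3.** *Assume (G1) and (G2), and let $J$ be uniformly continuous. Suppose that $\|F_k\|\ge\epsilon_0>0$ for all $k<N$. Then, for $0\le j<N$,*
$$t_j\ge c/\varphi_j,\qquad N-j\le C\|F_0\|\,e^{D_N/2-\alpha T_j}. \tag{2.7}$$
*The positive constants $c,C$ depend only on $n,M,\beta,\theta,\alpha,\epsilon_0$ and the modulus of continuity of $J$. In particular, if $0<\gamma<2$ and $\Delta_k\le\gamma/(k+1)$ for $k<N$, then*
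$$N\le(eC\|F_0\|)^{2/(2-\gamma)}. \tag{2.8}$$

**Proof.** A single $r$ serves for all $k$ in Lemma 2.1, and $\varphi_k\ge\epsilon_0/\beta$ for $k<N$. This gives the first inequality. By (2.5),
$$1\le\frac{t_k\varphi_k}{c}\le\frac{\beta^{n+1}}{c}\|F_0\|\,e^{D_N/2}\,t_ke^{-\alpha T_k}\qquad(k<N).$$
Since $t_k\le1$, we have $t_ke^{-\alpha T_k}\le e^\alpha\int_{T_k}^{T_{k+1}}e^{-\alpha u}du$. Summing over $j\le k<N$ proves (2.7). For (2.8), take $j=0$ and use $D_N\le\gamma(1+\log N)$. □

We can now prove the sufficiency of the conditions in (i) and (ii). The case of equality in (1.6) uses the secant equation once more.

**Theorem 2.4.** *Assume (G1)-(G3). If $\sum\Delta_k<\infty$, then $x_k\to x_*$. If $J$ is uniformly continuous, the same conclusion holds whenever*
$$\liminf_{k\to\infty}\frac{D_k}{\log k}<2+\frac{\alpha}{M\beta^3}. \tag{2.9}$$

**Proof.** In the first case $\{\psi_k\}$ is bounded, by (2.5). So (2.3) and Theorem 2.2 apply.

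In the second case, suppose that $x_k$ does not tend to $x_*$. By Theorem 2.2 and (2.3), $\|F_k\|\to\infty$. Thus (2.7) holds for all $N$, with fixed constants.

Put $C_1=2M\beta^3$. By the secant equation and Lemma 2.1,
$$\|F_{k+1}\|\le\|F_k\|+\beta t_k\|s_k\|\le(1+C_1t_k)\|F_k\|.$$
Hence $\varphi_k\le\beta\|F_0\|e^{C_1T_k}$. Together with $t_k\ge c/\varphi_k$, this gives
$$e^{C_1T_{k+1}}-e^{C_1T_k}\ge C_1t_ke^{C_1T_k}\ge c'>0 .$$
So $T_k\ge(\log k)/C_1-O(1)$. Taking $j=\lfloor N/2\rfloor$ in (2.7), we obtain
$$D_N\ge(2+2\alpha/C_1)\log N-O(1),$$
which contradicts (2.9). □

## 3. Lower bounds for some particular methods.

Martínez [1995] proposes four structured updates. When their computed part is constant and there are no restarts, they take one of the forms
$$B_{k+1}=B_k+\frac{(y_k-B_kp_k)v_k^T}{v_k^Tp_k},\qquad H_{k+1}=H_k+\frac{(p_k-H_ky_k)w_k^T}{w_k^Ty_k}. \tag{3.1}$$
Broyden's good and bad formulae use $v_k=p_k$ and $w_k=y_k$. The Column-Updating and Inverse Column-Updating formulae use the coordinate vector of an entry of largest modulus of $p_k$ and of $y_k$, respectively. We need only two properties, which the BFGS and DFP formulae also have.

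(U1) If $y_k=B_kp_k$, then $B_{k+1}=B_k$.

(U2) Suppose that $B_k$ is positive diagonal, $p_k$ is a multiple of $e_i$, and $y_k=bp_k$ with $b>0$. Then the update only replaces the $i$-th diagonal entry by $b$.

The examples proceed in stages. During a stage the iterates take many short steps down a narrow valley, and the residual hardly moves. Meanwhile, the updates multiply the weight of its large coordinate by $K>1$ and divide the weight of a small coordinate by $K$. A long step then exchanges these two coordinates. The merit function decreases, but the true residual grows by almost $K$, while the stage has added only $2\log K$ to $D_k$. The third coordinate provides the walls of the valley.

We first prescribe the iterates and then fit a function to them. This way of building counterexamples is well known; see Dai [2002], Mascarenhas [2004] and Bolte and Pauwels [2022]. For the fitting we use the standard logarithmic cutoff.

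**Lemma 3.1.** *Let $0<\mu\le L$. There are $\Lambda>1$, $C>0$ and a radial $C^\infty$ function $\chi:\mathbb R^3\to[0,1]$, equal to 1 for $\|z\|\le1$ and to 0 for $\|z\|\ge\Lambda$, with the following property. Let $r>0$, and let $P,Q\in C^\infty(\mathbb R^3)$ have Hessians between $\mu I$ and $LI$, with $P(0)=Q(0)$ and $\|\nabla P(0)-\nabla Q(0)\|\le2r$. Then $g=Q+\chi(\cdot/r)(P-Q)$ satisfies, at every point,*
$$\tfrac{\mu}{2}I\preceq\nabla^2g\preceq2LI,\qquad \|\nabla^3g\|\le\max\{\|\nabla^3P\|,\|\nabla^3Q\|\}+C/r .$$

**Proof.** Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $\chi(z)=\chi_0(\log\|z\|/\log\Lambda)$, where $\Lambda\ge e$. For $i=1,2,3$, the $i$-th derivative of $\chi(\cdot/r)$ vanishes when $\|z\|\le r$. Elsewhere it is at most $C_0/(\|z\|^i\log\Lambda)$, with an absolute constant $C_0$.

For $\|z\|\ge r$ and $i=0,1,2$, the $i$-th derivative of $P-Q$ is at most $(2+L)\|z\|^{2-i}$. So $\nabla^2g$ differs from a convex combination of $\nabla^2P$ and $\nabla^2Q$ by at most $3C_0(2+L)/\log\Lambda$. This is less than $\mu/2$ for large $\Lambda$. The product rule gives the bound on $\nabla^3g$ in the same way. □

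**Parameters.** Let $0<\varepsilon\le1/8$ with $16\varepsilon^2<1-\theta^2$. For $K>1$ and $h\ge1$, define
$$a=1-3\varepsilon^2,\qquad\rho=K^a,$$
$$G=(1,\ \varepsilon,\ \varepsilon/h)^T,\qquad Y=\big(K(\rho\varepsilon-1),\ \rho-\varepsilon,\ (\rho-1)\varepsilon\big)^T .$$
Let $S$ be the matrix that exchanges the first two coordinates, and define $X$ by
$$(\rho S-I)X=Y=\operatorname{diag}(K,1,h)(\rho S-I)G. \tag{3.2}$$
The third coordinate of $X$ is $\varepsilon$. The sum and the difference of its first two coordinates are
$$\xi_+=\frac{\rho-K+\varepsilon(K\rho-1)}{\rho-1},\qquad \xi_-=\frac{K(1-\rho\varepsilon)+\rho-\varepsilon}{\rho+1}.$$

We fix $K\in(1,4/3]$ so close to 1 that, for all $h\ge1$,
$$\xi_+>0,\qquad\xi_->0,\qquad1\le\|Y\|\le2,\qquad-Y^TG\ge\tfrac12, \tag{3.3}$$
$$\rho^2(1+\varepsilon^2+K^2\varepsilon^2)<K^2+2\varepsilon^2. \tag{3.4}$$
Every $K>1$ close enough to 1 will do. Indeed, as $K\to1$, the four quantities in (3.3) tend to
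$$\varepsilon(2-3\varepsilon-3\varepsilon^2)/a,\qquad1-\varepsilon,\qquad\sqrt2(1-\varepsilon),\qquad(1-\varepsilon)^2 .$$
In (3.4), the right side minus the left side vanishes at $K=1$, and its derivative there is $12\varepsilon^4>0$.

**Schedules.** A schedule consists of a number $R>0$ and, for each $j\ge0$, an integer $N_j\ge1$, a length $\ell_j>0$, and positive numbers $\omega_{j,1},\dots,\omega_{j,N_j}$ with sum $\log K$. Put
$$R_j=R\rho^j,\qquad X_j=R_jS^jX,\qquad G_j=R_jS^jG,\qquad r_j=\sum_{i\le j}2N_i\ell_i .$$
Stage $j$ consists of the iterations $k_j\le k<k_{j+1}$, where $k_0=0$ and $k_{j+1}=k_j+2N_j+1$. It starts at $X_j$ and makes $N_j$ pairs of *short steps*, namely $-\ell_je_1$ followed by $-\ell_je_2$. It ends with a *jump* to $X_{j+1}$.

We start with $H_0=\operatorname{diag}(1,K,h)$. For even $j$, the first step of the $i$-th pair multiplies the first diagonal entry of $H_k$ by $e^{\omega_{j,i}}$. The second step multiplies the second entry by $e^{-\omega_{j,i}}$. For odd $j$, the signs of the exponents are reversed. Jumps leave $H_k$ unchanged.

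The first two diagonal entries therefore stay in $[1,K]$, and at the jump of stage $j$ we have $H_k=S^j\operatorname{diag}(K,1,h)S^j$. Also, $\Delta_k=\omega_{j,i}$ at both steps of the $i$-th pair, $\Delta_k=0$ at jumps, and $\|B_{k+1}-B_k\|\le\Delta_k$.

**Lemma 3.2.** *There are positive constants $h,\tau,\mu,L$, depending only on $\varepsilon$ and $K$, with the following property. For every schedule such that*
$$r_j\le\tau R_j\quad\text{for all }j, \tag{3.5}$$
*there is $f\in C^\infty(\mathbb R^3)$ with*
$$\mu I\preceq\nabla^2f\preceq LI,\qquad\|\nabla^3f\|\le L\sup_j\ell_j^{-1},$$
*for which the Main Algorithm generates the scheduled $x_k$ and $B_k$. Here $F=\nabla f$, Step 2 returns the exact Newton increment, and the update is any one satisfying (U1) and (U2). In stage $j$ we have $R_j/2\le\|F_k\|\le3R_j/2$. At every iteration, all multiples of $d_k$ violate both (1.2) and (1.3) with $\theta$ in place of $\theta_k$.*

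**Proof.** We decrease $\tau$ finitely many times. All other constants, including those in $O(\cdot)$, are independent of $\tau$ and of the schedule. The index $k$ always belongs to stage $j$.

*1. The residuals.* We prescribe
$$F_0=G_0,\qquad F_{k+1}=F_k+B_{k+1}p_k,\qquad\text{where }p_k=x_{k+1}-x_k .$$
By (U1) and (U2), these data produce the scheduled matrices.

At a jump, (3.2) gives $B_{k+1}(X_{j+1}-X_j)=G_{j+1}-G_j$. Since the $B_k$ are diagonal with norm at most 1, it follows that
$$\|x_k-X_j\|\le r_j,\qquad\|F_k-G_j\|\le2r_j, \tag{3.6}$$
and that both differences have third coordinate zero. For small $\tau$, the first two coordinates of $F_k$ are at least $\varepsilon R_j/2$, and
$$R_j/2\le\|F_k\|\le\varphi_k<3R_j/2. \tag{3.7}$$

We claim that, for some constant $c_1\in(0,1]$,
$$\|H_kF_{k+1}\|\le\varphi_k-c_1\|p_k\|,\qquad-p_k^TF_k\ge c_1R_j\|p_k\|,\qquad\|p_k\|\le3R_j. \tag{3.8}$$
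A short step lowers one coordinate of $H_kF$ by an amount between $3\ell_j/4$ and $4\ell_j/3$. That coordinate is at least $\varepsilon R_j/2\ge4\ell_j/3$. So the squared norm decreases by at least $3\varepsilon R_j\ell_j/8$, and the norm by at least $\varepsilon\ell_j/8$. Also $-p_k^TF_k\ge\varepsilon R_j\ell_j/2$.

At a jump, $p_k=R_jS^jY+O(\tau R_j)$ and
$$\varphi_k-\|H_kF_{k+1}\|=R_j\left[\sqrt{K^2+2\varepsilon^2}-\rho\sqrt{1+\varepsilon^2+K^2\varepsilon^2}\right]+O(\tau R_j).$$
So (3.8) follows from (3.3) and (3.4). We also have $\|p_k\|\ge R_j/2$ at jumps.

*2. A quadratic background.* Define the symmetric matrix $A$ by the following formula, in which $z=(u,v,w)^T$:
$$z^TAz=\frac{1-\varepsilon}{2\xi_-}(u-v)^2+\frac{1+\varepsilon}{2\xi_+}(u+v)^2+\frac{\varepsilon}{\xi_+}\Big(u+v-\frac{\xi_+}{\varepsilon}w\Big)^2+\frac{w^2}{h}.$$
The first three linear forms are independent. So the eigenvalues of $A$ lie between positive bounds that do not depend on $h$.

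The third square vanishes at $X$, and differentiation gives $AX=G$. Since $A$ commutes with $S$, we get $AX_j=G_j$. Note also that $A_{31}=A_{32}=-1$.

*3. The valleys.* We use the coordinates $z=(u,v,w)^T=x-X_j$. Let $b_i\in[3/4,1]$ be the first diagonal entry of $B$ after the $i$-th step along $-e_1$ in stage $j$. Fix a smooth function $\zeta$ supported in $(0,1)$, with $0\le\zeta\le2$ and $\int\zeta=1$. Define $U_j$ by
$$U_j(0)=0,\qquad U_j'(0)=e_1^T(F_{k_j}-G_j),\qquad U_j''(u)=1-\sum_{i=1}^{N_j}(1-b_i)\,\zeta(i+u/\ell_j).$$
Then $\frac12\le U_j''\le1$, and the mean of $U_j''$ over the $i$-th step is $b_i$. Define $V_j(v)$ in the same way from the second coordinate. Put
$$W_j(z)=\sqrt{(u-v+\ell_j/2)^2+w^2+3\ell_j^2/4}\;-\ell_j,$$
$$P_j(z)=U_j(u)+V_j(v)+\tfrac12w^2+c_0\,wW_j(z).$$

The square root is at least $\max\{|w|,\ell_j/2\}$, and its $i$-th derivative is $O((W_j+\ell_j)^{1-i})$. Hence $\nabla^2(wW_j)=O(1)$ and $\nabla^3(wW_j)=O(1/\ell_j)$. We fix an absolute constant $c_0\in(0,1]$ such that $\frac14I\preceq\nabla^2P_j\preceq2I$.

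At the iterates of stage $j$ we have $w=0$ and $u-v\in\{0,-\ell_j\}$. Therefore $W_j=0$ and $\nabla P_j=F_k-G_j$ at these points.

With $Q(z)=\frac12z^TAz$, we have $\frac12x^TAx=\text{const}+G_j^Tz+Q(z)$. For every $j$, we replace $Q$ by $Q+\chi(\cdot/r_j)(P_j-Q)$, as in Lemma 3.1. This changes the quadratic only in the ball $\mathcal B_j$ with center $X_j$ and radius $\Lambda r_j$. The third coordinate of $X_j$ is $\varepsilon R_j$. So, for small $\tau$, these balls lie in disjoint slabs orthogonal to $e_3$, and $\|x\|\ge\varepsilon R_j/2$ on $\mathcal B_j$.

The resulting function $f_1$ is smooth and satisfies $\nabla f_1(x_k)=F_k$. Its third derivative is $O(1/\ell_j)$ on $\mathcal B_j$. Its Hessian lies between $\mu_1I$ and $L_1I$, where $\mu_1>0$ and $L_1\ge1$ do not depend on $h$. We now fix
$$h=9L_1/(c_0\varepsilon). \tag{3.9}$$

*4. The Jacobians at the iterates.* Let $t_k$ be the power of $\frac12$ such that
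$$\frac{c_1\|p_k\|}{6R_j}<t_k\le\frac{c_1\|p_k\|}{3R_j},$$
and put $s_k=p_k/t_k$. By (3.7) and (3.8), we have $t_k\le1$ and
$$\|H_kF_{k+1}\|\le(1-\alpha t_k)\varphi_k. \tag{3.10}$$

Let $q_k$ be the orthogonal projection of $e_3$ on $s_k^\perp$. For a constant $\Gamma>0$, define
$$M_k=\frac{F_kF_k^T}{-s_k^TF_k}+I-\frac{s_ks_k^T}{\|s_k\|^2}+\Gamma q_kq_k^T .$$
Then $M_ks_k=-F_k$. By (3.7) and (3.8), the pairs $(F_k/R_j,\,s_k/R_j)$ lie in a fixed compact set of pairs with negative inner product. So the $M_k$ are uniformly positive definite and, for fixed $\Gamma$, uniformly bounded.

We choose $\Gamma$ so that the trial increment fails. At a short step, $q_k=e_3$. At a jump, $e_3^Tp_k=(\rho-1)\varepsilon R_j>0$. Moreover, at a jump $p_k=H_kF_{k+1}-H_kF_k$, so (3.8) gives $p_k^TH_kF_k<0$. In both cases
$$q_k^TH_kF_k\ge e_3^TH_kF_k=\varepsilon R_j .$$
Since
$$M_kd_k=-\Gamma(q_k^TH_kF_k)\,q_k+O(R_j),$$
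with a remainder independent of $\Gamma$, the direction of $M_kd_k$ tends to that of $-q_k$ as $\Gamma\to\infty$, uniformly in $k$.

The sine of the angle between $q_k$ and $e_3$ is $|e_3^Tp_k|/\|p_k\|\le\varepsilon$. The same bound holds for $H_kq_k$, because $h\ge K$. By (3.7), the cosines of the angles that $F_k$ and $H_kF_k$ make with $e_3$ are at most $2\varepsilon$. So we can fix $\Gamma$ such that
$$|\cos\angle(M_kd_k,F_k)|\le4\varepsilon,\qquad|\cos\angle(H_kM_kd_k,H_kF_k)|\le4\varepsilon .$$
As $\sqrt{1-16\varepsilon^2}>\theta$, we obtain, for every real $\lambda$,
$$\|\lambda M_kd_k+F_k\|>\theta\|F_k\|,\qquad\|H_k[\lambda M_kd_k+F_k]\|>\theta\varphi_k. \tag{3.11}$$

Now apply Lemma 3.1 at each $x_k$, with
$$Q(z)=f_1(x_k+z),\qquad P(z)=f_1(x_k)+F_k^Tz+\tfrac12z^TM_kz .$$
Choose $r$ so that the change is confined to the ball of radius $\ell_j/3$ about $x_k$. These balls are disjoint, and those of stage $j$ lie in $\mathcal B_j$. The resulting function $f$ has the stated derivative bounds, and
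$$\nabla f(x_k)=F_k,\qquad\nabla^2f(x_k)=M_k .$$
By (3.11), Step 1 rejects the trial increment, and then Step 2 returns $s_k$.

*5. The line search.* By (3.10), the value $t_k$ satisfies (2.2). It remains to reject the earlier trial values. It is enough to prove that
$$\|H_k\nabla f(x_k+mp_k)\|>\varphi_k\quad\text{for all integers }m\ge2. \tag{3.12}$$
Write $x=x_k+mp_k$.

Suppose first that $p_k$ is a short step. Then $x$ belongs to the lattice $X_j+\ell_j(\mathbb Z^2\times\{0\})$, on which $\nabla f=\nabla f_1$. Its local coordinates satisfy
$$w=0,\qquad-(u+v)\ge m\ell_j,\qquad|u-v+\ell_j/2|=(m-\tfrac12)\ell_j .$$
In particular, $W_j\ge(m-\frac32)\ell_j\ge m\ell_j/4$. The cutoff is radial, so its $w$-derivative vanishes at $w=0$. Writing $\chi$ for its value at this point, we get
$$e_3^T(\nabla f(x)-F_k)=-(1-\chi)(u+v)+\chi c_0W_j\ge c_0m\ell_j/4 .$$

On the other hand, $\|\nabla f(x)-F_k\|\le L_1m\ell_j$. The third coordinate of $H_k^2F_k$ is $h\varepsilon R_j$, and its first two coordinates form a vector of norm at most $K\varphi_k\le2R_j$. By convexity of the squared norm and (3.9),
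$$\|H_k\nabla f(x)\|^2-\varphi_k^2\ge2\langle H_k^2F_k,\nabla f(x)-F_k\rangle\ge2m\ell_jR_j\Big(\frac{h\varepsilon c_0}{4}-2L_1\Big)>0 .$$

Suppose now that $p_k$ is a jump. The map $x'\mapsto\nabla f(x')-Ax'$ is Lipschitz and vanishes outside the balls $\mathcal B_i$. So it is $O(r_i)$ on $\mathcal B_i$, and $O(\tau\|x'\|)$ everywhere. Since $\|x\|=O(mR_j)$, (3.6) gives
$$\nabla f(x)=G_j+m(G_{j+1}-G_j)+O(\tau mR_j).$$
One of the first two coordinates of the main term is $R_j[\varepsilon+m(\rho-\varepsilon)]\ge\frac78mR_j$. The diagonal entries of $H_k$ are at least 1. Hence, for small $\tau$,
$$\|H_k\nabla f(x)\|\ge\tfrac34mR_j\ge\tfrac32R_j>\varphi_k .$$
This proves (3.12), and the lemma follows by induction on $k$. □

The next theorem gives the necessity of the conditions in (i) and (ii). It also shows that divergence is possible when all the merit functions agree to within a factor arbitrarily close to 1.

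**Theorem 3.3.** *Let $n\ge3$ and $\eta>0$. Let $\{\delta_k\}$ be positive and nonincreasing, with $\delta_k\to0$ and $\sum\delta_k=\infty$. There are $x_0$, $B_0$ and $f\in C^\infty(\mathbb R^n)$, with Hessian between two positive multiples of $I$, having the following property. The Main Algorithm for $F=\nabla f$, with exact Newton increments in Step 2 and any update satisfying (U1) and (U2), satisfies (G1)-(G3) and*
$$\Delta_k\le\delta_k,\qquad\|B_k^{-1}B_l-I\|\le\eta\quad\text{for all }k,l,\qquad\|F(x_k)\|\to\infty .$$
*If (1.6) fails, $f$ can be chosen with bounded third derivative, so that $J$ is Lipschitz.*

**Proof.** It suffices to treat $n=3$. For larger $n$, add half the sum of squares of the new variables to $f$, start these variables at zero, and extend $B_0$ by the identity.

Choose $\varepsilon$ as above. If (1.6) fails, take it so small that the lower limit in (1.6) exceeds $2/a$. Then choose $K\le1+\eta$, and put $\kappa=\log K$.

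Given $k_j$, let $N_j$ be the least integer such that
$$\sum_{i=1}^{N_j}\delta_{k_j+2i-1}\ge\kappa .$$
It exists because $\{\delta_k\}$ is monotone and not summable. Put $\omega_{j,i}=\delta_{k_j+2i-1}$, reducing the last of these numbers so that their sum is $\kappa$. Then $\Delta_k\le\delta_k$ for all $k$.

By monotonicity, the sum of the $\delta_k$ over stage $j$ lies between $2\kappa$ and $2\kappa+3\delta_{k_j}$. Therefore
$$\sum_{k<k_{j+1}}\delta_k=(2\kappa+o(1))\,j. \tag{3.13}$$

If (1.6) fails, take $\ell_j=1$. By (3.13) and the choice of $\varepsilon$, we have $\log k_{j+1}\le a\kappa j$ for large $j$. So $r_j\le k_{j+1}=O(\rho^j)$. If (1.6) holds, take $\ell_j=1/N_j$, so that $r_j=2(j+1)=O(\rho^j)$.

In both cases (3.5) holds for large $R$, and Lemma 3.2 gives the result. □

Finally, the exponent in (2.8) cannot be lowered.

**Theorem 3.4.** *Let $n\ge3$, $0<\gamma<2$ and $0<\nu<2/(2-\gamma)$. There are positive constants $\mu,L,\beta$ and examples with arbitrarily large $\|F_0\|$ having the following properties. We have $F=\nabla f$, with $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla^3f\|\le L$. The algorithm of Theorem 3.3 satisfies (G2) and, for some $N\ge\|F_0\|^\nu$,*
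$$\Delta_k\le\frac{\gamma}{k+1}\quad\text{and}\quad\|F_k\|\ge1\qquad\text{for all }k<N .$$

**Proof.** Again we may take $n=3$. Choose $\varepsilon$ so small that $\nu<2/(2-a\gamma)$, and then fix $K$. For the stages $j\le m$, use the schedule of the preceding proof with $\delta_k=\gamma/(k+1)$ and $\ell_j=1$. For $j>m$, take $N_j=\ell_j=1$. Put
$$N=k_{m+1},\qquad R=\tau^{-1}\max_{j\le m}k_{j+1}\rho^{-j}.$$
By (3.13), as $m\to\infty$,
$$\log N=(2/\gamma+o(1))\,\kappa m,\qquad\log R=(2/\gamma-a+o(1))\,\kappa m .$$

Condition (3.5) holds for $j\le m$ by the choice of $R$. For large $m$ we have $\tau R(\rho-1)\ge2$, so it also holds for $j>m$, by induction. Lemma 3.2 now applies, with constants independent of $m$, and we may take $\beta=h$. It gives $\|F_0\|\le3R/2$ and $\|F_k\|\ge R/2$ for all $k$. Since $\log N/\log R\to2/(2-a\gamma)>\nu$, the result follows. □

## 4. Final remarks.

The two devices whose globalization was left open in Martínez [1995] behave differently. Under (G1)-(G3), damped secant increments that pass (2.1) cannot by themselves cause divergence, by Theorem 2.2. Increments returned by the linear solver can. Greater accuracy is no remedy, since the directions in our examples are exact, and backtracking along Newton directions in any fixed Euclidean norm converges for these functions. Testing the trial increment on the true residual, as in the original local algorithm, does not alter the examples either, by Lemma 3.2.

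The constants in Theorem 3.3 deteriorate as the lower limit in (1.6) approaches 2. Inequality (2.9) shows that this is unavoidable, because $M\beta^3$ must tend to infinity.

The examples are worst cases, and we do not claim that their behavior is typical. They use three variables, no restarts, and the exact Newton increment as the admissible choice in Step 2. We do not know whether the thresholds are the same for $n=2$, or when Step 2 must return the first GMRES iterate that satisfies (1.3).
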